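# Robust monotonicity and subcubic approximation of dichotomous search with submodular costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

An object hidden at one of $N$ points is to be found by left-right queries whose costs may depend on the interval of uncertainty, the point queried and the period. Hassin and Henig gave sufficient conditions for the optimal query to be monotone, and hence for an $O(N^3)$ algorithm. We replace their conditions by a strictly weaker one, which is necessary and sufficient for monotonicity to hold whenever costs of their type are added. We then go below the cubic bound. For nonnegative integer costs in a class containing theirs, a strategy within a factor $1+\varepsilon$ of the optimum is found in $O(N^{5/2}/\sqrt\varepsilon)$ operations, up to logarithmic factors. The approximation cannot be avoided: even under their conditions, an exact algorithm that obtains period-dependent costs by evaluation needs $\Omega(N^3)$ evaluations.

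*Keywords.* Dichotomous search, submodularity, monotone policy, approximation scheme.

## 1. Introduction

An object is hidden at one of the points $1,\dots,N$, and it lies at $i$ with probability $p_i$. By querying $k$ the searcher learns whether the location exceeds $k$. The points consistent with the answers so far form the *interval of uncertainty*, and the search ends when one point is left. We seek a strategy of least expected cost.

When all queries cost the same, the problem was solved in time $O(N^3)$ by Gilbert and Moore [5], $O(N^2)$ by Knuth [11], and $O(N\log N)$ by Hu and Tucker [9]. Knuth's method rests on the monotonicity of the optimal query, and it was extended by Yao [16], Wachs [14], and Borchers and Gupta [2]. Hassin and Henig [7] allowed the costs to depend on the period and on the side of the last query. They proved that, under submodularity and convexity assumptions, the weighted optimal cost is submodular. This reduces the work from $O(N^4)$ to $O(N^3)$. Hinderer and Stieglitz [8] gave further sufficient conditions, some of them weaker, and also treated queries with more than two answers. Fujiwara and Jacobs [3] studied arbitrary terminal costs. We know of no earlier converse to these results, and of no subcubic algorithm, exact or $(1+\varepsilon)$-approximate, for the general model of [7].

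We improve both the hypotheses and the computational consequence of the theorem of Hassin and Henig. Section 2 states the three results: the exact condition for monotonicity to survive the addition of their costs, an approximation scheme for submodular nonnegative integer costs, and a lower bound on the number of cost evaluations in an exact algorithm. Section 3 describes models to which the results apply. The proofs are collected in Section 4.

## 2. Properties of the solution

For $0\le a<b\le N$, the *interval* $(a,b)$ is the set $\{a+1,\dots,b\}$, and its length is $b-a$. A query at $k$, with $a<k<b$, leaves $(a,k)$ or $(k,b)$. We call such an $(a,k,b)$ a *triple*. A sign $\sigma$ records whether the searcher stands at the left end ($+$) or the right end ($-$) of the interval. There are two kinds of costs, both already multiplied by the probability of incurring them:

- $d^l_\sigma(a,k,b)$, when the $l$th query is placed at $k$ in $(a,b)$;
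- $c_{li}$, when the search ends at $i$ after $l$ queries.

Put $G^l_\sigma(i-1,i)=c_{li}$. For $l=1,\dots,N-1$ and $2\le b-a\le N-l+1$, put
$$f^l_\sigma(a,k,b)=d^l_\sigma(a,k,b)+G^l_-(a,k)+G^l_+(k,b),\qquad G^{l-1}_\sigma(a,b)=\min_{a<k<b}f^l_\sigma(a,k,b).\tag{1}$$
The optimal cost is $G^0_+(0,N)$. This is recursion (2) of [7]. Their Problem $(m,n)$ is our $(m-1,n)$ with sign $+$ if $m<n$, and our $(n-1,m)$ with sign $-$ if $m>n$.

**Property 2.1.** *For all $l$ and $\sigma$, the least minimizer in* (1) *is nondecreasing in $a$ and in $b$.*

When this property holds, Knuth's argument solves (1) in $O(N^3)$ operations [7, 11].

A function $u$ is *submodular* if $u(X\wedge Y)+u(X\vee Y)\le u(X)+u(Y)$, where $\wedge$ and $\vee$ are the coordinatewise minimum and maximum. In our notation the assumptions of [7] are the following.

(A1) $d^l$ is submodular in the coordinates $(m,n,k)$, whenever all four points involved are feasible. In particular, each $d^l_\sigma$ is submodular in $(a,k,b)$.

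(A2) The sum $d^l_\sigma(a,a+1,a+2)+d^l_\sigma(a+1,a+2,a+3)$ is at most each of
$$d^l_\sigma(a,a+1,a+3)+d^{l+1}_+(a+1,a+2,a+3),\qquad d^l_\sigma(a,a+2,a+3)+d^{l+1}_-(a,a+1,a+2).$$

(A3) $c_{li}$ is convex in $l$.

(A4) $c_{li}$ is nonnegative and nondecreasing in $l$.

For $\sigma=-$, the printed form of (A2) interchanges the signs of the two terms of period $l+1$. We use the signs that the recursion prescribes. We call costs *standard* if they satisfy (A1)–(A4) and $d\ge0$.

**Theorem 2.2** (Hassin and Henig [7]). *For standard costs, the functions $G^l_\sigma$, $l\ge1$, are submodular and Property* 2.1 *holds.*

To state our condition, let
$$\Delta u(x,y)=u(x,y+1)+u(x+1,y)-u(x,y)-u(x+1,y+1).$$
A real function on the intervals is submodular exactly when $\Delta u\ge0$. For a function of three variables, $\Delta_{12}$, $\Delta_{23}$ and $\Delta_{13}$ denote this difference in the indicated pair of variables. For $l\ge1$ and an interval $(x,y+1)$ of length between $3$ and $N-l$, define
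$$\delta^l_\sigma(x,y)=\begin{cases}\Delta G^l_\sigma(x,x+2),&y=x+2,\\[2pt] \min_{x+1<j<y}\Delta_{13}d^{l+1}_\sigma(x,j,y),&y\ge x+3.\end{cases}$$
The first line involves only intervals with at most three points, so it too is an explicit expression in the costs. Our condition is that, wherever the terms are defined,
$$\Delta_{12}d^l_\sigma(a,k,b)+\delta^l_-(a,k)\ge0,\qquad \Delta_{23}d^l_\sigma(a,k,b)+\delta^l_+(k,b)\ge0.\tag{E}$$
It allows a failure of submodularity in one period to be offset in the next.

**Theorem 2.3** (Monotonicity Theorem). *For arbitrary real costs the following are equivalent:*

(i) *Condition* (E) *holds.*

(ii) *Property* 2.1 *holds after the addition of any standard costs, including zero.*

*These conditions imply $\Delta G^l_\sigma\ge\delta^l_\sigma$ for all $l\ge1$ and $\sigma$.*

**Remark 2.4.** Under (A1)–(A4), each term in (E) is nonnegative by itself. This follows from (A1), except for $\delta^l_\sigma(i-2,i)$. That quantity is the smaller of two expressions, one for each possible first query. In each expression the query costs contribute a nonnegative amount by (A2), and the terminal costs contribute
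$$(c_{l+2,i}-2c_{l+1,i}+c_{li})+(c_{l+2,i\pm1}-c_{l+1,i\pm1}),\tag{2}$$
which is nonnegative by (A3) and (A4). Thus Theorem 2.3 contains Theorem 2.2.

A single instance may have Property 2.1 without satisfying (E). The theorem says that (E) describes the largest class of monotone instances that is closed under the addition of standard costs.

We now turn to computation. A cost evaluation, a comparison and an arithmetic operation each count as one step. We allow a limit $L$ on the number of queries, where $L=N-1$ means no restriction.

**Theorem 2.5** (Approximation Theorem). *Assume the following:*

(B1) *The costs are nonnegative integers, and $c_{li}$ is nondecreasing in $l$.*

(B2) *Each $d^l_\sigma$ is submodular in $(a,k,b)$.*

(B3) *$\delta^l_\sigma(x,x+2)\ge0$ for all $l$, $\sigma$ and $x$.*

*Let $\log_2N\le L\le N-1$, and let $V$ be the least cost of a strategy that never uses more than $L$ queries. For $0<\varepsilon\le1$, such a strategy of cost at most $(1+\varepsilon)V$ can be found deterministically in*
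$$O\Big(\big(\varepsilon^{-1/2}+\log\log(V+4)\big)\,L\,N^{3/2}\log^{7/2}N\Big)$$
*steps.*

By Remark 2.4, the theorem applies to all standard integer costs, and to rational ones after scaling. For fixed $\varepsilon$ it saves a factor of $\sqrt N$, up to logarithms, over the algorithm of [7]. No such saving is possible for an exact solution.

**Theorem 2.6.** *Suppose that an algorithm, possibly randomized, obtains the costs only by evaluating them. Suppose also that it returns an optimal strategy with probability at least $2/3$ for all standard costs with values in $\{0,\dots,N^5\}$. Then it makes $\Omega(N^3)$ evaluations in the worst case. The same holds for approximation within a factor $1+N^{-5}$.*

The instances used for Theorem 2.6 have period-dependent query costs. If the query costs do not depend on the period, $c$ is linear in $l$, and there is no limit on the number of queries, then [7] gives an $O(N^2)$ algorithm, which we do not improve. We do not know whether the exponent $5/2$ is best possible for approximation.

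## 3. Applications

Condition (E) is preserved under addition, as the proof of Theorem 2.3 shows. The following costs may therefore be combined with each other and with any standard costs.

**Concave costs and discounting** (Baer [1], Fujiwara and Jacobs [3]). Let $d=0$ and $c_{li}=p_iC_l$, where $C$ is nonnegative and has increments $\kappa_l=C_{l+1}-C_l\ge0$. By (2), both (E) and (B3) hold if
$$\kappa_l\,p_i\le\kappa_{l+1}\big(p_i+\min\{p_{i-1},p_{i+1}\}\big),\qquad 1<i<N.\tag{3}$$
For a uniform prior this reads $\kappa_l\le2\kappa_{l+1}$. It admits $C_l=\sqrt l$ and $C_l=\log l$, both excluded by (A3).

The choice $C_l=1-\theta^l$, with $0<\theta<1$, maximizes the probability of finishing before a geometrically distributed deadline. Baer solved this problem in time $O(N^3)$ and showed that Knuth's method can fail for it. By (3), the method is valid whenever
$$\min\{p_{i-1},p_{i+1}\}\ge(1/\theta-1)p_i,\qquad 1<i<N.$$
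For $\theta=0.99$, adjacent probabilities may thus differ by a factor of $99$. The minimizers in (1) do not depend on $l$ here, so the time is $O(N^2)$.

**Travel at a rising price.** Let the query positions have coordinates $z_0\le\dots\le z_N$, and put $t_i=z_{i+1}-z_i$ and $P(a,b)=p_{a+1}+\dots+p_b$. If a unit of distance costs $\pi_l\ge0$ in period $l$, then $c=0$ and
$$d^l_+(a,k,b)=\pi_lP(a,b)(z_k-z_a),\qquad d^l_-(a,k,b)=\pi_lP(a,b)(z_b-z_k).$$
These costs generally violate (A1). In [7], travel costs that do not depend on the period are handled by reformulating the problem. Condition (E) applies directly, and it allows the price to vary.

**Lemma 3.1.** *If $\pi_l$ is nondecreasing, the travel costs satisfy* (E).

**Proof.** We have $\Delta_{12}d^l_\pm=\pm\pi_lp_{a+1}t_k$ and $\Delta_{23}d^l_\pm=\mp\pi_lt_kp_{b+1}$. By reflection it suffices to show that $\delta^l_+(x,y)\ge\pi_{l+1}t_xp_{y+1}$. For $y\ge x+3$ equality holds. For $y=x+2$, either first query gives
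$$G^l_+(x,x+3)\ge\pi_{l+1}\big[P(x,x+3)t_x+P(x+1,x+3)t_{x+1}\big].$$
Now subtract $G^l_+(x,x+2)=\pi_{l+1}P(x,x+2)t_x$ and $G^l_+(x+1,x+3)=\pi_{l+1}P(x+1,x+3)t_{x+1}$. □

**Limited number of queries** (Itai [10], Wessner [15]). With at most $L$ queries, the monotone recursion takes $O(LN^2)$ steps. For a constant cost per query, Larmore and Przytycka [12] obtained an exact $O(LN\log N)$ algorithm. Theorem 2.5 is slower in that special case, but its bound of about $LN^{3/2}/\sqrt\varepsilon$ holds for all costs satisfying (B1)–(B3).

## 4. Proofs of the main theorems

We write $[\,\cdot\,]$ for the indicator of a condition, and $x^+=\max\{x,0\}$. The first lemma supplies the standard costs used for the converse and for the lower bound.

**Lemma 4.1.** *Let $c=0$, and let $d^l$ be independent of $\sigma$. Suppose that $d^l(a,k,b)$ is nonnegative, submodular, nonincreasing in $a$, nondecreasing in $b$, and zero when $b-a=2$. Then the costs are standard.*

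**Proof.** Conditions (A2)–(A4) are immediate, as is (A1) for two points of the same sign. Consider $(m_1,n_1,k_1)$ and $(m_2,n_2,k_2)$ with $m_1\le k_1<n_1$ and $n_2\le k_2<m_2$. Since $d^l$ is symmetric in $m$ and $n$, we may assume $k_1\le k_2$.

If $m_1\ge m_2$ or $n_2\ge n_1$, the points are comparable and there is nothing to prove. Otherwise their minimum is $(m_1,n_2,k_1)$ and their maximum is $(m_2,n_1,k_2)$. If both are feasible, then $k_1<n_2<n_1\le k_2$. They therefore describe the same two queries, placed in the smaller intervals $\{m_1,\dots,n_2\}$ and $\{n_1,\dots,m_2\}$, and they cost no more. □

The sufficiency argument below refines the induction of [16] and [7] by keeping a lower bound on $\Delta G$ rather than its sign.

**Proof of Theorem 2.3.** Assume (E). We prove by downward induction on $l$ that
$$\Delta G^l_\sigma\ge\delta^l_\sigma,\qquad\Delta_{12}f^l_\sigma\ge0,\qquad\Delta_{23}f^l_\sigma\ge0.\tag{4}$$
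By (1) and (E), the first inequality, taken for both signs, implies the other two. The first is vacuous for $l=N-1$, and it holds by definition at $(x,x+2)$.

Let $y\ge x+3$ and $f=f^{l+1}_\sigma$. Let $k$ be optimal in $(x,y+1)$ and $j$ in $(x+1,y)$. If $k\le j$, use $k$ in $(x,y)$ and $j$ in $(x+1,y+1)$. Since $\Delta_{23}f\ge0$,
$$\Delta G^l_\sigma(x,y)\ge\big(f(x,k,y+1)-f(x,k,y)\big)+f(x+1,j,y)-f(x+1,j,y+1)\ge\Delta_{13}f(x,j,y).$$
If $k>j$, use $j$ in $(x,y)$ and $k$ in $(x+1,y+1)$. Since $\Delta_{12}f\ge0$,
$$\Delta G^l_\sigma(x,y)\ge\big(f(x,k,y+1)-f(x+1,k,y+1)\big)+f(x+1,j,y)-f(x,j,y)\ge\Delta_{13}f(x,j,y).$$
As $\Delta_{13}f=\Delta_{13}d^{l+1}_\sigma$, this proves (4).

By (4), for $k'<k$ the difference $f^l_\sigma(a,k,b)-f^l_\sigma(a,k',b)$ is nonincreasing in $a$ and in $b$. This gives Property 2.1. Each $\delta^l_\sigma(x,y)$ is a minimum of linear functions of the costs, so (E) is preserved under addition. Standard costs satisfy (E) by Remark 2.4, and (ii) follows.

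Conversely, suppose that (E) fails. By reflection we may assume that its first inequality fails at $l,\sigma,a,k,b$, where $a+2\le k\le b-2$. For $y\ge x+2$, define the penalties
$$\lambda_{x,y}(a',k',b')=[a'\le x,\ k'\ge y],\qquad\rho_{x,y}(a',k',b')=[k'\le x,\ b'\ge y].$$
By Lemma 4.1, nonnegative combinations of these, chosen separately in each period, are standard.

We first arrange that $\Delta G^l_-(a,k)$ equals the original value of $\delta^l_-(a,k)$. For $k=a+2$ it already does. Otherwise, let $j$ attain the minimum defining $\delta^l_-(a,k)$, and add a large multiple of $\lambda_{a+1,j+1}+\rho_{j-1,k}$ in period $l+1$. In the four intervals occurring in $\Delta G^l_-(a,k)$, this penalizes every query except $j$. Hence $\Delta G^l_-(a,k)=\Delta_{13}d^{l+1}_-(a,j,k)$, as required.

Now $\Delta_{12}f^l_\sigma(a,k,b)<0$. In other words $u<v$, where
$$u=f^l_\sigma(a,k+1,b)-f^l_\sigma(a,k,b),\qquad v=f^l_\sigma(a+1,k+1,b)-f^l_\sigma(a+1,k,b).$$
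In period $l$, a multiple of $\lambda_{a+1,k+1}$ raises $u$ and $v$ equally, and a multiple of $\rho_{k,b}$ lowers them equally. We can therefore make $u<0<v$. Finally, add a large multiple of $\lambda_{a+1,k+2}+\rho_{k-1,b}$ in period $l$, to exclude all queries other than $k$ and $k+1$. The only optimal query is now $k+1$ in $(a,b)$ and $k$ in $(a+1,b)$. So (ii) fails. □

For Theorem 2.5 we replace each $G^l_\sigma$ by a function that has a short description and is still exactly submodular. Short descriptions of submodular (Monge) matrices were used for exact min-plus products by Gawrychowski, Gorbachev and Kociumaka [4], and sparse approximations were used for string alignment by Gorbachev [6]. Recursion (1) is not a matrix product, because $d$ depends on three variables, so we must also thin out the candidate queries. We do this by allowing each query an error proportional to the smaller of the two intervals it creates.

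The four intervals occurring in $\Delta u(x,y)$ form a *cell*, and $\Delta u(x,y)$ is its *mass*. The cell lies *within* $(a,b)$ if $a\le x$ and $y+1\le b$. Call a function $u$ from the intervals to $[0,\infty]$ *regular* if:

- whenever $u(a,b)<\infty$, the function is finite on all subintervals of $(a,b)$, and all cells within $(a,b)$ have nonnegative mass;
- its value on an interval of length two is at least its value on either of the two points.

**Lemma 4.2.** *A regular function $u$ is submodular and nondecreasing under inclusion. If $u(a,b)<\infty$, the cells within $(a,b)$ have total mass at most $u(a,b)$.*

**Proof.** Two intervals that are incomparable coordinatewise are nested. If the larger has a finite value, submodularity follows by summing the masses in the rectangle that they span. Otherwise it is trivial.

For $a<y<b$ and $u(a,b)<\infty$,
$$0\le\sum_{x=a}^{y-2}\Delta u(x,y)=\big(u(a,y+1)-u(a,y)\big)-\big(u(y-1,y+1)-u(y-1,y)\big)\le u(a,y+1)-u(a,y).$$
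This and its mirror image give monotonicity. Summing over $y$ gives the bound on the mass. □

Let $\varphi$ be a submodular function from the triples to $[0,\infty]$. For a set $S$ of queries and $b-a\ge2$, put
$$g_S(a,b)=\min\{\varphi(a,k,b):k\in S,\ a<k<b\}.$$
A *chain* is a sequence of intervals that is nondecreasing in both coordinates. The next lemma combines Topkis's argument [13] with the usual bisection.

**Lemma 4.3.** *The function $g_S$ is submodular. On a chain of $r$ distinct intervals where it is finite, its values and least minimizers can be found with $O((r+|S|)\log N)$ evaluations of $\varphi$.*

**Proof.** Applying the submodularity of $\varphi$ to the minimizing triples of two intervals gives the first claim.

Suppose that $I\le I'$ coordinatewise, with least minimizers $k>k'$. Then $\varphi(I,k')+\varphi(I',k)\le\varphi(I,k)+\varphi(I',k')$, so $k'$ also minimizes at $I$, a contradiction. Thus the least minimizers are nondecreasing along the chain. Solve the middle interval by a scan, divide $S$ at its minimizer, and recurse on both halves. □

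A *square* of side $s$ is a set $Q=[x,x+s]\times[y,y+s]$ of integer points, where $x$ and $y$ are multiples of $s$. Its *outer corner* is $(x,y+s)$, its *inner corner* is $(x+s,y)$, and its boundary is $\partial Q$. The total mass of its cells is
$$\mu=u(x,y+s)+u(x+s,y)-u(x,y)-u(x+s,y+s).$$
The following interpolation is the classical Fréchet upper bound.

**Lemma 4.4.** *Let $u$ be finite and submodular on $Q$, and define*
$$\bar u(a,b)=\min\{u(a,y+s)+u(x+s,b)-u(x+s,y+s),\ \ u(x,b)+u(a,y)-u(x,y)\}.\tag{5}$$
*Then $\bar u$ is submodular and equals $u$ on $\partial Q$. Every submodular $v$ that equals $u$ on $\partial Q$ satisfies $\bar u-\mu\le v\le\bar u$.*

**Proof.** Subtract $u(a,y)+u(x+s,b)-u(x+s,y)$ from all the functions. This changes no mass. Now $v(a,b)$ is the mass of $v$ on $[a,x+s]\times[y,b]$, and $\bar u(a,b)=\min\{\alpha(a),\beta(b)\}$, where $\alpha(a)=v(a,y+s)$ and $\beta(b)=v(x,b)$. Hence $0\le v\le\bar u\le\mu$.

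The function $\alpha$ decreases from $\mu$ to $0$, and $\beta$ increases from $0$ to $\mu$. This gives equality on $\partial Q$. It also shows that $\bar u=\int_0^\mu[\alpha(a)>t][\beta(b)>t]\,dt$ is submodular. □

Assume (B1)–(B3). Fix $U,\eta>0$ with $U/\eta\ge N$, and let $h$ be the least power of two such that $h^2\ge U/\eta$. Let $H^L_\sigma$ equal $c_{Li}$ on each point $i$, and $\infty$ on longer intervals. Once $H^l_\pm$ are defined, put
$$\varphi^l_\sigma(a,k,b)=d^l_\sigma(a,k,b)+H^l_-(a,k)+H^l_+(k,b),$$
with the value $\infty$ if $b-a>N-l+1$.

**Lemma 4.5.** *For $l=L-1,\dots,1$ one can construct functions $H^l_\sigma$ with the following properties:*

(H1) *$H^l_\sigma$ is regular, and equals $G^l_\sigma$ on intervals of length at most two.*

(H2) *$H^l_\sigma(a,b)\ge\min_k\varphi^{l+1}_\sigma(a,k,b)$ whenever $b-a\ge2$.*

(H3) *If $\varphi^{l+1}_\sigma(a,k,b)\le U$, then $H^l_\sigma(a,b)\le\varphi^{l+1}_\sigma(a,k,b)+\eta\min\{k-a,b-k\}$.*

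*Each construction takes $O(Nh\log^3N)$ steps, after which a value can be retrieved in $O(\log N)$ steps.*

**Proof.** Fix $l$ and $\sigma$, and write $H=H^l_\sigma$ and $\varphi=\varphi^{l+1}_\sigma$. The functions $H^{l+1}_\pm$ are regular, so $\varphi$ is submodular by (B2) and Lemma 4.2. Let $g=g_S$ for $S=\{1,\dots,N-1\}$, extended by $g(i-1,i)=c_{li}$.

We first check that $g$ is regular. It equals $G^l_\sigma$ on lengths at most two, and also on length three wherever it is finite. Suppose that $g(a,b)<\infty$, and let $(a',b')$ be a subinterval of length at least two. Submodularity for $(a,b)$ and $(b'-2,b')$ shows that $g(a,b')<\infty$. Submodularity for $(a,b')$ and $(a',a'+2)$ then shows that $g(a',b')<\infty$. The masses are nonnegative by Lemma 4.3, or by (B3) for the cells $(x,x+2)$. The requirement on length two follows from (B1).

Consequently, the set $\mathcal R$ of intervals with $g\le U$ is closed under taking subintervals. Call a square of side $h$ *full* if its inner corner is an interval of length at least two and its outer corner is in $\mathcal R$. Call it a *border* square if its inner corner is in $\mathcal R$ and has length at least two, while its outer corner is not in $\mathcal R$.

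Before applying Lemma 4.3 to $g$, we delete the intervals on which $g$ is infinite. These are easy to recognize. For $2\le b-a\le N-l$, the value $g(a,b)$ is finite exactly when the least $k$ with $H^{l+1}_+(k,b)<\infty$ is at most the greatest $k$ with $H^{l+1}_-(a,k)<\infty$. These $2N$ thresholds are found by binary search.

*Step 1.* Compute $g$ and its least minimizers on all lines where $a$ or $b$ is a multiple of $h$. These are $O(1+N/h)=O(h)$ chains. The values identify the full squares and the border squares.

*Step 2.* Outside the full squares, put $H=g$ on $\mathcal R$ and on lengths at most two, and put $H=\infty$ elsewhere. We claim that the finite values lie on $O(h)$ known chains.

Let $(a,b)\in\mathcal R$ lie in no full square, and consider the square of side $h$ with $x=h\lfloor a/h\rfloor$ and $y=h\lfloor b/h\rfloor$. Either $y-x-h\le1$, in which case $b-a\le2h$, or this is a border square. The intervals of each fixed length form a chain, which settles the first case.

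The corners $(x,y)$ of the border squares are pairwise comparable. Indeed, if $x'<x$ and $y'>y$, then $(x,y+h)$ is a subinterval of $(x'+h,y')\in\mathcal R$, which is impossible. Choose a monotone lattice path from $(0,0)$ to $(N,N)$ through all these corners. Take a point $(x+i,y+j)$ of a border square. The path contains a point $(x+i',y+j')$ with $i',j'\ge0$ and $i'+j'=i+j$. The two points differ by $(-t,t)$ with $|t|\le h$. Thus $2h+1$ translates of the path cover the intervals in the border squares, and the claim follows.

*Step 3.* Process each full square as follows, starting with $S=\{1,\dots,N-1\}$. When a pair $(Q,S)$ is processed, $g_S$ is finite on $Q$, and its values and least minimizers on $\partial Q$ are known. Let $s$ be the side of $Q$, and let $\mu(Q)$ be its mass under $g_S$.

If $s=1$ or $\mu(Q)\le\eta$, define $H$ on $Q$ by (5) with $u=g_S$, and store only the boundary values.

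Otherwise we *split* $Q$. Let $S'$ consist of the least minimizers on $\partial Q$, together with all $k\in S$ such that
$$x<k\le x+s+\mu(Q)/\eta\qquad\text{or}\qquad y-\mu(Q)/\eta\le k<y+s.\tag{6}$$
Then $|S'|=O(s+\mu(Q)/\eta)$, and $g_{S'}=g_S$ on $\partial Q$. Each $(a,b)\in Q$ is the coordinatewise minimum of the boundary points $(a,y+s)$ and $(x+s,b)$, so $g_{S'}$ is finite on $Q$ by submodularity. Use Lemma 4.3 to compute $g_{S'}$ on the boundaries of the four quarters of $Q$, and process each quarter with $S'$.

*Correctness.* A boundary value never changes in the recursion, since its minimizer is retained and the candidate sets only shrink. The four quarters of a square use the same candidate set, as do all the full squares. Hence $H$ is well defined, and
$$H=g_S\ \text{ on }\partial Q\quad\text{for every processed pair }(Q,S).\tag{7}$$
The set on which $H$ is finite consists of $\mathcal R$ and the intervals of length at most two, so it is closed under taking subintervals. A cell in this set either lies in a square where (5) was used, or has $H=g$ at all four corners. In both cases its mass is nonnegative. Interior points of full squares have length at least four. This proves (H1). Property (H2) follows from Lemma 4.4 and $g_S\ge g$.

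For (H3), let $\varphi(a,k,b)\le U$ and $r=\min\{k-a,b-k\}$. Then $(a,b)\in\mathcal R$, and we may assume that it lies in a full square. Follow a nested sequence of processed squares containing $(a,b)$, up to the first pair $(Q,S)$ with $s=1$ or $\mu(Q)\le\eta r$. Every earlier square has mass greater than $\eta r\ge\eta$. It is therefore split, and (6) retains $k$. Thus $g_S(a,b)\le\varphi(a,k,b)$.

If $s=1$, then $H(a,b)=g_S(a,b)$. Otherwise $H$ and $g_S$ are submodular on $Q$ and agree on $\partial Q$, so Lemma 4.4 gives $H(a,b)\le g_S(a,b)+\eta r$. This proves (H3).

*Running time.* By (7), $\mu(Q)$ is also the mass of $Q$ under $H$. Since $H$ is nondecreasing under inclusion, it is at most $U$ on every full square. By Lemma 4.2, the cells within the outer corner of any processed square therefore have total mass at most $U$. We use this twice.

First, the full squares with a given value of $x+y$ all lie within the outer corner of the one with least $x$. There are $O(N/h)$ such values. Hence, for each $s$, the processed squares of side $s$ satisfy
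$$\sum_Q\mu(Q)/\eta=O\big((N/h)(U/\eta)\big)=O(Nh).\tag{8}$$

Second, we claim that only $O(Nh/s)$ squares of side $s$ are split. If $hs>N$, there are at most $(N/s)^2\le Nh/s$ processed squares of this side. Otherwise, group them into squares of side $hs$, which we call blocks. Among the blocks with a given value of $x+y$, take the one with least $x$ that contains a split square $Q$ of side $s$. This block contains at most $h^2$ such squares. Those in the remaining blocks lie within the outer corner of $Q$, and each has mass greater than $\eta$. So there are at most $U/\eta\le h^2$ of them. The blocks have $O(N/(hs))$ values of $x+y$, and the claim follows.

A split takes $O((s+\mu(Q)/\eta)\log N)$ evaluations of $\varphi$. By (8) and the claim, summed over the $O(\log N)$ possible sides, Step 3 takes $O(Nh\log^2N)$ evaluations. Steps 1 and 2 take $O(Nh\log N)$. Each evaluation costs $O(\log N)$ steps, and maintaining the candidate sets as sorted lists is within the same bound.

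Finally, keep the stored values in a balanced search tree and retain the tree of splits. A value of $H$ is then obtained in $O(\log N)$ steps, using (5) where needed. □

**Proof of Theorem 2.5.** For $U>0$ and $0<\gamma\le1/2$, a *run* applies Lemma 4.5 with $\eta=\gamma U/(N\log_2N)$ and returns
$$A=\min_k\varphi^1_+(0,k,N).$$
It takes $O(\gamma^{-1/2}LN^{3/2}\log^{7/2}N)$ steps. If $A$ is finite, choose in every interval reached a query that minimizes the relevant $\varphi^l_\sigma$. This takes $O(LN)$ further evaluations. By (H2) and the definition of $H^L$, the resulting strategy uses at most $L$ queries and costs at most $A$.

We claim that
$$V\le U/2\quad\Longrightarrow\quad A\le V+\gamma U.\tag{9}$$
Consider the decision tree of an optimal strategy with at most $L$ queries. For a node $v$, let $W(v)$ be the cost of its subtree, and let $E(v)$ be the sum of $\min\{k-a,b-k\}$ over the queries in that subtree. Costs are nonnegative, so $W(v)\le V$. A point falls in the smaller part at most $\log_2N$ times, so $E(v)\le N\log_2N$. Hence
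$$W(v)+\eta E(v)\le V+\gamma U\le U.$$
By induction from the leaves, the value of $H$ at each nonroot node $v$ is at most $W(v)+\eta E(v)$. Indeed, the bounds for the children show that $\varphi$, at the query of $v$, is at most $W(v)+\eta E(v)-\eta\min\{k-a,b-k\}$. This is at most $U$, so (H3) applies. The same bound on $\varphi$ at the root gives (9).

It remains to choose $U$. Say that an integer $j$ *succeeds* if the run with $U=2^j$ and $\gamma=1/2$ returns $A\le2^j$. Success implies $V\le2^j$. By (9), failure implies $V>2^{j-1}$.

If $j=-1$ succeeds, integrality gives a strategy of cost zero. Otherwise try $j=1,2,4,\dots$ until one succeeds, and then bisect between a failing and a succeeding exponent. After $O(\log\log(V+4))$ runs we have a $j$ that fails while $j+1$ succeeds. Then $U=2^{j+2}$ satisfies $2V\le U<8V$. By (9), a final run with this $U$ and $\gamma=\varepsilon/8$ gives the required strategy. □

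**Proof of Theorem 2.6.** We construct standard costs for which $\Omega(N^3)$ combinations of a period and an interval occur in optimal strategies. Any one of them can then be made slightly cheaper.

Let $N\ge8$, $n=\lfloor N/4\rfloor$ and $q=2n$. Define
$$w(a,b)=(q-a)^+(b-q-1)^+,\qquad Z(a)=\sum_{b=q+2}^Nw(a,b),$$
$$\Phi_t=\sum_{l=1}^t\big(w(l-1,N)+N^3(N-q-1)\big),\qquad V_0=\Phi_n+Z(n).$$
The function $Z$ is nonincreasing and less than $N^3$. Put $\psi_l=0$ for $l>n$. For $l\le n$, put
$$\psi_l(k)=\begin{cases}0,&k\le l,\\ (V_0-\Phi_l-Z(k))^+,&l<k\le q,\\ V_0,&k>q.\end{cases}$$
Each $\psi_l$ is nondecreasing. Take $c=0$ and, for both signs,
$$d^l(a,k,b)=w(a,b)+N^3\big(b-1-\max\{k,q\}\big)^++[a<l]\,\psi_l(k).\tag{10}$$
The first and third terms are products of a nonincreasing function of one variable and a nondecreasing function of another. The second is a convex function of $b-\max\{k,q\}$. So all three are submodular. They also meet the other requirements of Lemma 4.1, and the costs are standard. Moreover, $V_0$ and all the costs are integers below $N^5$.

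*Every strategy costs at least $V_0$.* We first note that searching $(a,N)$ with $a\le q$, from any period, costs at least $Z(a)$. If the strategy queries $b-1$ in $(a,b)$ for each $b=N,\dots,q+2$, the first term of (10) contributes $Z(a)$. Otherwise the second term contributes at least $N^3$.

If a strategy queries $l$ in $(l-1,N)$ for $l=1,\dots,n$, it therefore costs at least $\Phi_n+Z(n)=V_0$. Otherwise it first deviates in a period $t\le n$, with a query $k>t$. If $k\le q$, it costs at least $\Phi_t+\psi_t(k)+Z(k)\ge V_0$. If $k>q$, it pays $\psi_t(k)=V_0$.

*Many strategies cost exactly $V_0$.* For $1\le t\le n<j<q$, let $T(t,j)$ query $l$ in $(l-1,N)$ for $l<t$, and query $j$ in $(t-1,N)$. It then searches $(t-1,j)$ point by point from the left, and $(j,N)$ point by point from the right. By (10), the former costs nothing and the latter costs $Z(j)$. Since $\Phi_t\le\Phi_n$ and $Z(j)\le Z(n)$, the total is $\Phi_t+\psi_t(j)+Z(j)=V_0$.

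For $q+2\le b\le N$, the strategy $T(t,j)$ places a query in $(j,b)$ in period $l=t+1+N-b$. Call such an $(l,j,b)$ *critical*. There are
$$X=n(n-1)(N-q-1)=\Omega(N^3)$$
distinct critical combinations.

*Perturbation.* Given a critical $(l,j,b)$, lower $w(j,b)$ by one in the first term of (10), in period $l$ only. The only masses that decrease are $\Delta w(j,b-1)$ and, if it is defined, $\Delta w(j-1,b)$. Both were equal to one. Also, $w(j,b)$ exceeded each of $w(j+1,b)$ and $w(j,b-1)$ by at least one. Thus Lemma 4.1 still applies. The optimal cost is now $V_0-1$, and only strategies that place a query in $(j,b)$ in period $l$ attain it. Since $(1+N^{-5})(V_0-1)<V_0$, an approximation within this factor must also be optimal.

Suppose that an algorithm makes at most $r$ evaluations. Fix its random choices and run it on (10). Its evaluations and its output involve at most $r+N-1$ critical combinations. If any other critical combination is perturbed, the algorithm behaves identically and returns a strategy that is not optimal. Averaging over the random choices and over the $X$ perturbations gives $(r+N-1)/X\ge2/3$. Hence $r=\Omega(N^3)$. □
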